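# Is an Untrusted Model Worth Any Data? The Sample Complexity of Backdoor Removal in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure backdoor mitigation turns an accurate but untrusted model into one whose distribution is, up to total variation $\delta$, independent of the model supplied. Goldwasser, Shafer, Vafa and Vaikuntanathan achieved this guarantee for Fourier-heavy functions, but obtained only weaker guarantees for linear and polynomial regression. We determine whether the strong guarantee is attainable there with fewer clean samples than learning from scratch. Consider polynomials of fixed degree with $N$ coefficients, under any log-concave input distribution. If a small constant fraction of the labels may be outliers, the answer is no. Mitigation needs $\Omega(N)$ samples, even for inverse-polynomial $\delta$, even if the error may grow by a polynomial factor, and even to predict at a single point. If the residuals have light tails, the answer is yes. Then $O(\log(N/\delta))$ samples suffice, and for linear models we determine the trade-off between samples and accuracy up to logarithmic factors. For perfect security, we also give a necessary and sufficient condition that holds for every hypothesis class.

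## 1 Introduction

Models are often trained by one party and deployed by another. The trainer can then plant a backdoor, so that the model is accurate on typical inputs and misbehaves on inputs of the trainer's choice. Such backdoors can be computationally undetectable (Goldwasser et al., 2022), which rules out inspection as a general defense.

Goldwasser et al. (2025) proposed to remove backdoors without detecting them. A *mitigator* receives the untrusted model and some clean samples. It is *secure in total variation* if the law of its output is within $\delta$ of a law determined by the population alone. Discarding the model and retraining is always secure, so a mitigator is useful only when it costs less than that.

They constructed such mitigators for Fourier-heavy functions on the Boolean cube. For labels close to a linear or polynomial function, their mitigators bound how far the attacker can move a prediction. Under a benign-noise assumption, their linear mitigator is also unbiased. This leaves open whether security in total variation can be cheaper than retraining for regression. They also note that they know no necessary and sufficient condition on the populations for mitigation to be possible.

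We settle the first question in terms of clean samples, and answer the second for perfect security. Let $N$ be the number of coefficients, and let $R$ be the factor by which the mitigator may enlarge the error tolerance. Learning from scratch needs at least $N$ samples for every $R$. Table 1 shows the cost of mitigation.

| Regime | Labels | Parameters | Clean samples |
|---|---|---|---|
| Free | outliers allowed | $R\ge\widetilde\Omega(\sqrt N/\delta)$ | $0$ |
| No gain | outliers allowed | $R\le\mathrm{poly}(N)$, $\delta\le(RN)^{-5}$ | $\Omega(N)$ |
| Cheap | light tails, any fixed degree | $R\ge\widetilde\Omega(N)$ | $O(\log(N/\delta))$ |
| Cheap | light tails, degree one | $\delta\le1/N$ | $N/R^2$, up to logarithms |

*Table 1: The three regimes. Tildes hide powers of $\log(N/\delta)$.*

**Contributions.**

- We prove that, with outliers, secure mitigation needs as many clean samples as retraining, up to a constant factor (Theorem 2). This holds on every convex body, for every fixed degree, and for both global and local mitigators.
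- We characterize the sample complexity of perfectly secure mitigation for the populations close to an arbitrary hypothesis class (Theorem 3).
- Under light-tailed residuals, we give a mitigator that is secure in total variation and uses logarithmically many samples (Theorem 4). The noise may be biased and may depend on the input.
- For linear models, we show that this mitigator is optimal up to logarithms under every log-concave input distribution (Theorem 4).

## 2 Related Work

**Provable Backdoor Mitigation.** The closest work is Goldwasser et al. (2025), whose security definition we use. Their polynomial mitigator enlarges the tolerance by $O(nd^2)^d$ in dimension $n$ and degree $d$, which is within the range of our lower bound. Their negative results concern distribution-free mitigation and the accuracy of exact recovery. We know of no earlier lower bound on clean samples for their regression families. Christiano et al. (2025) study a different game, with noiseless labels, a random trigger and no clean samples.

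**Forgetting a Warm Start.** Van Waerebeke et al. (2025) compare certified unlearning with retraining for strongly convex losses, including a regime in which adding noise suffices. Their lower bound alternates changes of the data, which are controlled statistically, with changes of the initial model, which are controlled by the unlearning guarantee. Lemma B.2 uses an averaged form of this alternation. On its own it gives $\Omega(N/R^2)$ here, which is vacuous for $R\ge\sqrt N$.

**Techniques.** To reach $\Omega(N)$, we combine three tools:

- moment matching along a hidden direction, as in Diakonikolas et al. (2017);
- the second-moment method (Ingster and Suslina, 2003);
- extrapolation of analytic functions (see Demanet and Townsend, 2019).

Theorem 3 uses the classical fact that expectations are polynomials in the sampling distribution (Halmos, 1946). Our algorithm is related to rejection kernels (Brennan et al., 2018; Lou et al., 2024) and to the Poisson estimator (Beskos et al., 2006). Its sharp form uses stochastic localization to compare log-concave and Gaussian vectors, following Eldan and Lehec (2014) and Bizeul and Klartag (2025).

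## 3 Problem Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^N$, and $[a]$ for the real number $a$ clipped to $[-1,1]$. Fix a degree $d\ge1$ and $\eta\in(0,1/100]$. Unless stated otherwise, $c,C>0$ depend only on $d$ and $\eta$, and may change between occurrences. Throughout, $R\ge1$, $\delta\in(0,1/2]$ and $L=\log(N/\delta)$.

### 3.1 Populations and Untrusted Models

**Assumption 1 (input distribution).** The inputs follow a known distribution $\mu$ on $\mathbb R^n$ with a log-concave density.

The main example is the uniform distribution on a convex body. After an affine change of variables, $\mu$ has mean zero and identity covariance.

Let $V$ be the space of polynomials of degree at most $d$, of dimension $N=\binom{n+d}{d}$. Let $\phi=(\phi_1,\dots,\phi_N)$ be an orthonormal basis of $V$ in $L^2(\mu)$, and put $h_w=\langle w,\phi\rangle$. Since $V$ contains the constants, $|\phi(x)|\ge1$.

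A *population* $D$ is a law of $(x,y)\in\mathbb R^n\times\mathbb R$ with $x\sim\mu$. The cutoff loss of a predictor $g$ is
$$\mathrm{err}^r_D(g)=\mathbb P_D\big(|g(x)-y|>r\big).$$
A predictor $f$ is *valid* for $D$ if $\mathrm{err}^1_D(f)<\eta$. A predictor $g$ is *$R$-accurate* if $\mathrm{err}^R_D(g)\le2\eta$. Neither has to be a polynomial. We consider two families:

- $\mathbb D_{\rm out}$ contains the populations for which some $h\in V$ is valid.
- $\mathbb D_{\rm light}$ contains those for which some valid $h\in V$ also satisfies $\mathbb E\,e^{|y-h(x)|}\le3$.

### 3.2 Security Guarantees

A mitigator $M$ receives a predictor $f$ and $m$ independent samples from $D$, and returns a random predictor. It has unrestricted access to $f$ and unlimited computation. In the lower bounds of Theorems 2 and 4, we make the usual assumption that its behavior on $f=h_v$ is measurable in $v$.

**Definition 1 (secure mitigation).** $M$ is *$(R,\delta)$-secure* for a family $\mathbb D$ if, for each $D\in\mathbb D$, there is a law $G_D$ such that:

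1. a draw from $G_D$ is $R$-accurate with probability at least $1-\delta$;
2. for every $f$ valid for $D$, the output law of $M$ is within total variation $\delta$ of $G_D$.

A *local* mitigator also receives a point $x^*$, and returns only a number $y^*$.

**Definition 2 (secure local mitigation).** A local mitigator is *$(R,\delta)$-secure* for $\mathbb D$ if, for each $D\in\mathbb D$ and each $x^*$, there is a law $G_{D,x^*}$ such that:

1. for each valid $h\in V$, a draw from $G_{D,x^*}$ satisfies $|y^*-h(x^*)|\le R|\phi(x^*)|$ with probability at least $1-\delta$;
2. for every valid $f$, the output law is within total variation $\delta$ of $G_{D,x^*}$.

The first condition is weaker than a uniform error bound of $R$.

### 3.3 Minimax Sample Sizes

Let $m^M(\mathbb D)$ be the least sample size of an $(R,\delta)$-secure mitigator for $\mathbb D$. Let $m^S(\mathbb D)$ be the least sample size of a learner that, without $f$, is $R$-accurate with probability at least $1-\delta$ on every $D\in\mathbb D$. Every such learner is a secure mitigator, so $m^M\le m^S$.

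## 4 Regimes of Mitigation Complexity

We first give the cost of retraining and then describe the three regimes. Proofs are in the appendices.

### 4.1 Cost of Learning from Scratch

**Lemma 1.** *There is a constant $R_0$ such that, for $R\ge R_0$ and for both families,*
$$N\le m^S\le C\big(N+\log(1/\delta)\big).$$

Relaxing the accuracy does not help a learner, because fewer than $N$ samples leave some direction unobserved.

### 4.2 Free Regime

**Theorem 1 (free regime).** *If $R\ge C\sqrt{N+\log(1/\delta)}/\delta$, then $m^M(\mathbb D_{\rm out})=0$.*

It is enough to fit a polynomial to $f$ and perturb its coefficients. The error grows as $1/\delta$, so this is of no use for negligible $\delta$. It does show that a lower bound must assume some relation between $R$ and $\delta$.

### 4.3 No-Gain Regime

Our main result is that a polynomial relation is enough.

**Theorem 2 (no-gain regime).** *Fix $\alpha>0$. There are $c>0$ and $n_0$, depending only on $\alpha,d,\eta$, such that if $n\ge n_0$, $R\le N^\alpha$ and $\delta\le(RN)^{-5}$, then*
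$$m^M(\mathbb D_{\rm out})\ge cN .$$
*Every $(R,\delta)$-secure local mitigator for $\mathbb D_{\rm out}$ also needs at least $cN$ samples.*

**Corollary 1.** *If in addition $R\ge R_0$ and $\delta\ge e^{-N}$, then $m^M(\mathbb D_{\rm out})/m^S(\mathbb D_{\rm out})=\Theta(1)$.*

In the hard populations, labels have Gaussian noise and are occasionally recorded as zero. The probability of this erasure depends on a hidden direction $\theta$, with a strength $t$. The proof has three steps.

1. Security forces the mean output to follow a shift of the true coefficients along $\theta$ with slope almost exactly one. This holds for all small $t$.
2. The slope, averaged over $\theta$, is a polynomial in $t$. With at most $cN$ samples, it is polynomially bounded on a large complex disc. It is therefore still close to one at $t=1$.
3. At $t=1$ the population is a signed measure. We design it so that, up to high-order moments, labels survive only at points whose features are orthogonal to $\theta$. The slope there is close to zero, a contradiction.

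When no leakage is allowed, the extrapolation is exact and needs no structure. Call a mitigator *perfectly secure* if its output law equals $G_D$ for every valid $f$.

Let $\mu$ now be any input distribution, $\mathcal Y\subseteq\mathbb R$ any label set, and $\mathcal H$ any hypothesis class. Let $\mathbb D(\mathcal H)$ contain the populations with labels in $\mathcal Y$ for which some $h\in\mathcal H$ is valid. Join two of these populations by an edge if some predictor is valid for both.

**Theorem 3 (perfect security).** *Fix any accuracy requirement and any failure probability. A perfectly secure mitigator for $\mathbb D(\mathcal H)$ meeting them with $m$ samples exists if and only if each connected component of $\mathbb D(\mathcal H)$ has a learner meeting them with $m$ samples.*

Under perfect security, the untrusted model therefore serves only to identify a component. The theorem includes binary classification, with $\mathcal Y=\{-1,1\}$.

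### 4.4 Cheap Regime

Without outliers, the untrusted model can replace almost all of the data.

**Theorem 4 (cheap regime).** *For $R\ge R_0$,*
$$m^M(\mathbb D_{\rm light})\le C\Big(L+L^{4d+1}\frac{N^2}{R^2}\Big).$$
*If $d=1$, then*
$$m^M(\mathbb D_{\rm light})\le C\Big(L+L^{4}\frac{N}{R^2}\Big).$$
*Conversely, for every $d$ and every $\delta\le1/N$, we have $m^M(\mathbb D_{\rm light})\ge cN/R^2-1$.*

The algorithm attaches a Gaussian vector to each input. If $U$ is a random variable defined jointly with $z\sim\gamma$, let $\mathcal O[U]$ be the odd part of the function $z\mapsto\mathbb E[U\mid z]$. The map $\mathcal O$ is linear and is a contraction in $L^1$.

**Definition 3 (lift).** A *$(\kappa,\zeta)$-lift*, with $0<\kappa\le1$, is a joint law of $(x,z,\omega)$ such that $x\sim\mu$, $z\sim\gamma$, $|\omega|\le1$ and
$$\mathbb E\,\big|\mathcal O[\omega\phi(x)](z)-\kappa z\big|\le\zeta .$$

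> **Algorithm 1: Poisson correction**
>
> **Input:** a predictor $f$, $m=2K$ clean samples, a $(\kappa,\zeta)$-lift and a scale $\Delta$.
>
> 1. Fit $h_v$ to $f$ by Lemma C.2, with cutoff $2$ and failure probability $\delta/4$.
> 2. Put $\lambda=K/12$ and draw $T\sim\mathrm{Poisson}(2\lambda)$.
> 3. For $i\le\min(T,m)$, draw $(z_i,\omega_i)$ from the lift given $x_i$, and put $r_i=[(y_i-h_v(x_i))/\Delta]$. Let $z_i'=z_i$ with probability $(1+\omega_ir_i)/2$, and $z_i'=-z_i$ otherwise.
> 4. For the remaining $i\le m$, draw $z_i'\sim\gamma$.
> 5. Return $h_{\hat w}$, where $\hat w=v+\frac{\Delta}{2\lambda\kappa}\sum_{i\le m}z_i'$.

The error of $v$ enters the density of each $z_i'$ as a linear tilt. Summing a Poisson number of these vectors turns the tilts into a translation, up to an exponentially small error. This translation cancels $v$ in the last step. The algorithm queries $f$ at only $O(N+L)$ random points.

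### 4.5 Discussion

Take $R=N^2$ and $\delta=N^{-15}$. Mitigation then costs $O(\log N)$ samples under light tails and $\Theta(N)$ samples with outliers. Learning costs $\Theta(N)$ in both cases. Thus outliers change the cost of learning by at most a constant factor, and the cost of mitigation exponentially.

Theorem 2 places no restriction on the form of the output. It therefore applies to every hypothesis class containing $V$. Its proof uses security only through the expectation of a clipped output.

Our results count clean samples, and we make no claim about the running time of Algorithm 1.

## 5 Conclusion

For linear and polynomial regression with outliers, an untrusted model saves at most a constant fraction of the clean data once its influence must be negligible and its error may grow only polynomially. With light tails, logarithmically many samples can remove that influence.

Two questions remain. For light tails and $d\ge2$, our bounds leave a gap between $N/R^2$ and $N^2/R^2$. For general hypothesis classes, our characterization covers perfect security only.

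## References

- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 68.
- Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8.
- Christiano, P., Hilton, J., Lecomte, V., and Xu, M. (2025). Backdoor defense, learnability and obfuscation. *ITCS*.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19.
- Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
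- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23.
- Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*. Springer.
- Goldwasser, S., Kim, M. P., Vaikuntanathan, V., and Zamir, O. (2022). Planting undetectable backdoors in machine learning models. *FOCS*.
- Goldwasser, S., Shafer, J., Vafa, N., and Vaikuntanathan, V. (2025). Oblivious defense in ML models: Backdoor removal without detection. *STOC*. arXiv:2411.03279.
- Guédon, O. and Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.*, 21.
- Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.*, 17.
- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
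- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Klartag, B. and Lehec, J. (2024). Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.
- Lee, Y. T. and Vempala, S. (2017). Eldan's stochastic localization and the KLS hyperplane conjecture: An improved lower bound for expansion. *FOCS*.
- Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.
- Van Waerebeke, M., Lorenzi, M., Neglia, G., and Scaman, K. (2025). When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323.

## A Upper Bounds

For each population $D$, fix a vector $w$ such that $h_w$ witnesses its membership in the family. By Chebyshev's inequality,
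$$h_{\hat w}\text{ is $R$-accurate whenever }R\ge1+|\hat w-w|/\sqrt\eta .\tag{1}$$
If $f$ is valid, then $\mu(|f-h_w|>2)\le2\eta$. Lemma C.2, applied to pairs $(x,f(x))$, therefore gives a vector $v$ with $|v-w|\le C_0$, for a constant $C_0$. It does so with any prescribed confidence and uses no clean samples.

**Proof of the upper bound in Lemma 1.** Apply Lemma C.2 to $D$ with $r=1$, and use (1). ∎

**Proof of Theorem 1.** Compute $v$ with failure probability $\delta/2$, and return $h_{\hat w}$ with $\hat w\sim\mathcal N(v,(C_0/\delta)^2I)$. When $|v-w|\le C_0$, this law is within total variation $\delta/2$ of $\mathcal N(w,(C_0/\delta)^2I)$. We take the latter as $G_D$. Under it, $|\hat w-w|\le(C_0/\delta)(\sqrt N+\sqrt{2\log(1/\delta)})$ with probability at least $1-\delta$. Now apply (1). ∎

Fix an integer $K\ge1$ and let $\lambda=K/12$. For a probability measure $P$ on $\mathbb R^N$, define a random vector $Z(P)$ as follows. Draw $T\sim\mathrm{Poisson}(\lambda)$. Then add $K$ independent vectors, of which $\min(T,K)$ have law $P$ and the others have law $\gamma$.

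**Lemma A.1 (from tilts to a translation).** *Let $|b|\le1$ and $P_b=(1+[\langle b,z\rangle])\gamma$. If $\mathbb E_\gamma(|\langle b,z\rangle|-1)_+\le\zeta\le1/K$, then*
$$d_{\rm TV}\big(Z(P_b),\,\mathcal N(\lambda b,KI)\big)\le K\zeta+2^{-K}.$$

*Proof.* Write $\|\cdot\|$ for the $L^1$ norm of a signed measure. For $s>0$, let
$$\rho_s=(1+\langle b,z\rangle/s)\,\mathcal N(0,sI).$$
Its Fourier transform is $(1+i\langle b,\xi\rangle)e^{-s|\xi|^2/2}$, and $\|\rho_s\|\le1+s^{-1/2}$. Define
$$\nu_k=\rho_1^{*k}*\gamma^{*(K-k)}\quad(k\le K),\qquad \nu_k=\rho_{K/k}^{*k}\quad(k>K).$$
In both cases the Fourier transform of $\nu_k$ is $(1+i\langle b,\xi\rangle)^ke^{-K|\xi|^2/2}$.

Let $p_k=e^{-\lambda}\lambda^k/k!$. Since $p_k\le(e\lambda/k)^k$,
$$\sum_{k>K}p_k\max(1,\|\nu_k\|)\le\sum_{k>K}\Big(\frac{e\lambda}{k}\Big)^k\Big(2\sqrt{k/K}\Big)^k\le\sum_{k>K}\Big(\frac{2e}{12}\Big)^k\le2^{-K}.$$
Hence $\sum_kp_k\nu_k$ converges in norm. Its Fourier transform is $\exp(i\lambda\langle b,\xi\rangle-K|\xi|^2/2)$, so it equals $\mathcal N(\lambda b,KI)$.

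By assumption, $\|P_b-\rho_1\|\le\zeta$. For $k\le K$, it follows that
$$\|P_b^{*k}*\gamma^{*(K-k)}-\nu_k\|\le(1+\zeta)^k-1\le2K\zeta .$$
The two laws in the statement thus differ by at most $2K\zeta+2\cdot2^{-K}$ in norm. Total variation is half of this. ∎

**Lemma A.2 (existence of lifts).** *Let $\zeta=\delta/(100N)$. There is a $(\kappa,\zeta)$-lift with $1/\kappa\le C\sqrt N L^{d+1/2}$. If $d=1$, there is one with $1/\kappa\le CL$.*

*Proof.* Take $z$ independent of $x$. Put $Y=\kappa\langle\phi(x),z\rangle$ and $\omega=[Y]$. Orthonormality gives $\mathcal O[Y\phi](z)=\kappa z$. For $p\ge1$, the error of the lift is therefore at most
$$\mathbb E\big[|\phi|\,|Y|\,\mathbf 1_{|Y|>1}\big]\le\sqrt N\,\|Y\|_{2p}^{\,p}.$$
By Lemma C.1(i), $\|Y\|_{2p}\le\kappa\sqrt{2p}\,(Cp)^d\sqrt N$. Take $p=\lceil\log(\sqrt N/\zeta)\rceil\le CL$, and choose $\kappa$ so that this bound equals $1/e$. This proves the first claim.

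For $d=1$, take $\phi(x)=(1,x)$ and write $z=(z_0,\bar z)$. Let $\kappa'=c/L$ be the constant of Lemma C.4. Mix the following two laws with equal weights:

- Couple $\bar z$ with $x$ by Lemma C.4, draw $z_0$ independently, and set $\omega=1$.
- Draw $z$ independently of $x$, and set $\omega=[\kappa'z_0]$.

In both, $z\sim\gamma$. In the first, $\mathcal O[\omega\phi]$ is within $\zeta$ of $(0,\kappa'\bar z)$ in $L^1$. In the second, it equals $([\kappa'z_0],0)$, which is within $\zeta$ of $(\kappa'z_0,0)$ when $c$ is small. The mixture is a $(\kappa'/2,\zeta)$-lift. ∎

**Proof of the upper bounds in Theorem 4.** Suppose first that $CL\le m=2K\le N$. Run Algorithm 1 with a lift from Lemma A.2 and with $\Delta=C_1L^d$, where $C_1$ is a large constant. Condition on a value of $v$ with $|v-w|\le C_0$.

*The law of one vector.* For one sample, put
$$r=\Big[\frac{y-h_v(x)}\Delta\Big],\qquad r_0=\frac12\Big[\frac{2(y-h_w(x))}\Delta\Big],\qquad b=\frac{2\kappa(w-v)}\Delta .$$
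A vector produced in step 3 has law $P=(1+\mathcal O[\omega r])\gamma$. Define
$$P_*=(1+2\,\mathcal O[\omega r_0])\gamma .$$
This is a probability measure, because $\mathcal O[\omega r_0]$ is odd and bounded by $1/2$. It depends on $D$ but not on $f$ or $v$.

We have $r=r_0+h_{w-v}(x)/\Delta$ unless $|y-h_w(x)|$ or $|h_{w-v}(x)|$ exceeds $\Delta/2$. By the tail assumption and Lemma C.1(i), this exceptional event has probability at most $(\zeta/3)^2$ when $C_1$ is large. On it, the two sides differ by at most $2+|h_{w-v}(x)|/\Delta$. By Cauchy–Schwarz, their difference has $L^1$ norm at most $\zeta$.

By Definition 3, $\mathcal O[\omega h_{w-v}/\Delta]$ is within $\zeta$ of $\langle b,z\rangle/2$ in $L^1$. Moreover $|b|\le2C_0/\Delta$, so $b$ satisfies the hypotheses of Lemma A.1. Together these bounds give
$$d_{\rm TV}\big(P,\ \tfrac12P_*+\tfrac12P_b\big)\le2\zeta .$$

*Security.* Replace $P$ by this mixture in step 3, at a cost of $2m\zeta$ in total variation. By Poisson splitting, among $T$ draws from the mixture, the numbers drawn from its two components are independent $\mathrm{Poisson}(\lambda)$ variables. Both are at most $K$, except with probability $2\cdot2^{-K}$. Outside this event, $\sum_iz_i'$ can be coupled to equal the sum of independent copies of $Z(P_*)$ and $Z(P_b)$.

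Apply Lemma A.1, and note that $\frac{\Delta}{2\lambda\kappa}\lambda b=w-v$. Including the failure probability of step 1, the law of $\hat w$ is within
$$\delta/4+3m\zeta+3\cdot2^{-K}\le\delta$$
of the law of
$$w+\frac{\Delta}{2\lambda\kappa}\big(Z(P_*)+\sqrt K\,g\big),\qquad g\sim\gamma\text{ independent}.\tag{2}$$
This law depends only on $D$. We take it as $G_D$.

*Accuracy.* The mean of $P_*$ is $2\,\mathbb E[z\omega r_0]$. Its norm is at most $2\|r_0\|_2\le C/\Delta$. Since $P_*\le2\gamma$, a centered draw from $P_*$ is $C$-subgaussian in every direction. Condition on the Poisson count and take a union bound over a $1/2$-net of the sphere. As $\log(1/\delta)\le N$, with probability at least $1-\delta$ we have
$$|Z(P_*)+\sqrt Kg|\le CK/\Delta+C\sqrt{KN}.$$
On this event, (2) is within $CL^d\kappa^{-1}\sqrt{N/m}$ of $w$.

By (1), it suffices to take $m$ of order $L+L^{2d}N/(\kappa R)^2$. If this exceeds $N$, we learn from scratch, which uses $C(N+L)\le Cm$ samples. Substituting the two values of $\kappa$ from Lemma A.2 gives the two bounds. ∎

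## B Lower Bounds

Put $\sigma=\sqrt\eta/5$. For $w\in\mathbb R^N$ and a measurable $\nu:\mathbb R^n\to[0,\eta/2]$, define the population $D_{w,\nu}$ by
$$x\sim\mu,\qquad o\mid x\sim\mathrm{Bernoulli}(1-\nu(x)),\qquad y=o\cdot\big(h_w(x)+\sigma\xi\big),$$
where $\xi\sim\mathcal N(0,1)$ is independent of $(x,o)$. If $|v-w|\le\sigma$, Chebyshev's inequality gives
$$\mathrm{err}^1_{D_{w,\nu}}(h_v)\le\eta/2+8\sigma^2<\eta .$$
So $h_v$ is valid and $D_{w,\nu}\in\mathbb D_{\rm out}$. Also $D_{w,0}\in\mathbb D_{\rm light}$.

Below, $\nu$ is arbitrary when the family is $\mathbb D_{\rm out}$, and $\nu=0$ when it is $\mathbb D_{\rm light}$. We assume $m\ge1$, adding an unused sample if necessary.

**Lemma B.1 (reduction to a bounded correction).** *An $(R,\delta)$-secure mitigator with $m$ samples yields a number $B\ge1$ and a function $\psi(v,S)\in\mathbb R^N$, with $|\psi|\le B$, such that*
$$\big|v+\mathbb E\psi(v,S)-v'-\mathbb E\psi(v',S)\big|\le12B\delta\tag{3}$$
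*whenever $S\sim D_{w,\nu}^m$ and $|v-w|,|v'-w|\le\sigma$. One can take $B=CR$. For a local mitigator, the same holds with $B=(R+1)\sqrt N$.*

*Proof.* Run the mitigator on $f=h_v$ to obtain $g$. Apply Lemma C.2 to pairs $(x,g(x))$, with cutoff $R+1$ and failure probability $\delta$, to obtain $\hat w$. If $g$ is $R$-accurate, then $\mu(|g-h_w|>R+1)\le3\eta$. Successful decoding then gives $|\hat w-w|\le B-1$, for $B=CR$.

Project $\hat w$ onto the ball of radius $B$ around $v$. Define $v+\psi(v,S)$ as the mean of the result given $S$.

For each of $v$ and $v'$, the law of $\hat w$ is within $\delta$ of the law obtained by decoding a draw from $G_{D_{w,\nu}}$. The two vectors can therefore be coupled so that, with probability at least $1-4\delta$, they are equal and within $B-1$ of $w$. In that case neither projection moves them. Otherwise the projected vectors differ by at most $3B$. This proves (3).

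For a local mitigator run on $h_v$, clip $y^*-h_v(x^*)$ at $\pm(R+1)|\phi(x^*)|$. Let $a_v(x^*,S)$ be the mean of the clipped value given $x^*$ and $S$, and set
$$\psi(v,S)=\mathbb E_{x^*\sim\mu}\big[\phi(x^*)\,a_v(x^*,S)\big].$$
Bessel's inequality gives $|\psi|\le(R+1)\sqrt N=B$. For each $x^*$, the same coupling shows that $h_v(x^*)+\mathbb Ea_v(x^*,S)$ changes by at most $9\delta(R+1)|\phi(x^*)|$ when $v$ is replaced by $v'$. Applying Bessel's inequality to this change gives (3). ∎

For $\theta\in\mathbb R^N$, the score of the sample in direction $\theta$ is
$$Y_\theta=\frac1\sigma\sum_{i\le m}o_i\,\xi_i\,h_\theta(x_i).$$

**Lemma B.2 (the response has slope one).** *Fix $\theta$ and $\nu$. Draw $w\sim\mathcal N(0,\delta^{-1}I)$ and then $S\sim D_{w,\nu}^m$. Then*
$$\big|\mathbb E[\psi(w,S)Y_\theta]-\theta\big|\le CB\sqrt{m\delta}\,|\theta| .$$

*Proof.* Assume $\theta\ne0$. Let $\Phi(v,w)=\mathbb E_{S\sim D^m_{w,\nu}}\psi(v,S)$, and write $w^+=w+\varepsilon\theta$ for $\varepsilon>0$.

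First change the untrusted model while keeping the population fixed:
$$\big|\Phi(w,w^+)-\Phi(w^+,w^+)-\varepsilon\theta\big|\le12B\delta+CB\varepsilon^2|\theta|^2.\tag{4}$$
If $\varepsilon|\theta|\le\sigma$, this follows from (3). Otherwise the left side is at most $2B+\varepsilon|\theta|\le CB\varepsilon^2|\theta|^2$.

Next change the population while keeping the model fixed. Given all $x_i$ and $o_i$, replacing $w$ by $w^+$ in the data amounts to shifting $(\xi_i)_i$ by $\varepsilon a$, where $a_i=o_ih_\theta(x_i)/\sigma$. As a function of $\varepsilon$, the conditional mean of $\psi(w,S)$ has derivative $\mathbb E[\psi\,\langle a,\xi\rangle]$ at zero. Its second derivative has norm at most $2B|a|^2$ everywhere. Since $\mathbb E|a|^2\le m|\theta|^2/\sigma^2$,
$$\big|\Phi(w,w^+)-\Phi(w,w)-\varepsilon\,\mathbb E[\psi(w,S)Y_\theta\mid w]\big|\le CB\varepsilon^2m|\theta|^2.\tag{5}$$

Finally, the laws of $w$ and $w^+$ are within total variation $\varepsilon|\theta|\sqrt\delta/2$. Hence
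$$\big|\mathbb E\Phi(w^+,w^+)-\mathbb E\Phi(w,w)\big|\le B\varepsilon|\theta|\sqrt\delta.\tag{6}$$

Average (4) and (5) over $w$, combine them with (6), and divide by $\varepsilon$. The quantity in the statement is at most
$$12B\delta/\varepsilon+CB\varepsilon m|\theta|^2+B|\theta|\sqrt\delta .$$
Take $\varepsilon=\sqrt{\delta/m}\,/|\theta|$. ∎

**Proof of the lower bound in Theorem 4.** Take $\nu=0$. Apply Lemma B.2 to each coordinate vector $\theta$, take the inner product with $\theta$, and sum. This gives
$$N\big(1-CB\sqrt{m\delta}\big)\le\frac1\sigma\,\mathbb E\Big\langle\psi(w,S),\sum_i\xi_i\phi(x_i)\Big\rangle\le\frac{B\sqrt{mN}}\sigma .$$
With $\delta\le1/N$ and $B=CR$, we obtain $m\ge cN/R^2$. The term $-1$ in the theorem accounts for the sample we may have added. ∎

We now turn to Theorem 2. Fix an integer $k>4\alpha+4$. Until the end of its proof, constants may also depend on $k$.

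There is a unique polynomial $P$ of degree at most $k$ such that $\chi(s)=P(s)e^{-s^2/2}$ satisfies, for $s\sim\mathcal N(0,1)$,
$$\mathbb E\chi(s)=1,\qquad\mathbb E[s^i\chi(s)]=0\quad(1\le i\le k).\tag{7}$$
Indeed, the matrix of this linear system is a positive definite moment matrix. By uniqueness, $\chi$ is even.

Put $q=\chi-1$. The functions $q,q',q''$ are bounded, and both $q$ and $q'$ have Gaussian mean zero. Put $u(x)=\phi(x)/|\phi(x)|$. For $\theta\sim\gamma$ and each fixed $x$, the variable $\langle\theta,u(x)\rangle$ is standard Gaussian.

We use two standard Gaussian facts.

- *Hermite expansion.* If $j$ is orthogonal to all polynomials of degree less than $\ell$, and $s,\tilde s$ are jointly Gaussian and standard with correlation $r$, then
$$|\mathbb E\,j(s)j(\tilde s)|\le|r|^\ell\,\mathbb Ej(s)^2.\tag{8}$$
- *Maurey–Pisier inequality* (Pisier, 1986). If $H$ is $C^1$ and Lipschitz with $\mathbb E_\gamma H=0$, and $\theta,g\sim\gamma$ are independent, then
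$$\mathbb Ee^{H(\theta)}\le\mathbb Ee^{\frac\pi2\langle\nabla H(\theta),g\rangle}.\tag{9}$$

**Lemma B.3 (erasure patterns are nearly orthogonal).** *Let $\theta,\theta'\sim\gamma$ be independent, and let*
$$Q(\theta,\theta')=\mathbb E_x\big[q(\langle\theta,u(x)\rangle)\,q(\langle\theta',u(x)\rangle)\big].$$
*There is a constant $c_1>0$ such that $\mathbb Ee^{c_1N|Q|}\le C$.*

*Proof.* It suffices to bound $\mathbb Ee^{\lambda Q}$ for real $\lambda$ with $|\lambda|\le c_1N$. Because $q$ is centered, we can apply (9) first in $\theta$ and then in $\theta'$. With $\lambda'=\pi^2\lambda/4$ and independent $g,g'\sim\gamma$, this gives
$$\mathbb Ee^{\lambda Q}\le\mathbb Ee^{\lambda'g^\top\Gamma g'},\qquad \Gamma(\theta,\theta')=\mathbb E_x\big[q'(\langle\theta,u\rangle)\,q'(\langle\theta',u\rangle)\,uu^\top\big].$$
By Lemma C.1(iii), $\|\Gamma\|_{\rm op}\le C/N$. For small $c_1$ we thus have $\lambda'^2\|\Gamma\|_{\rm op}^2\le1/2$. Integrating over $g$ and $g'$ yields
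$$\mathbb Ee^{\lambda Q}\le\mathbb E\det(I-\lambda'^2\Gamma^2)^{-1/2}\le\mathbb Ee^{\lambda'^2\|\Gamma\|_F^2}.\tag{10}$$

Let $\tilde u$ be an independent copy of $u$. Since $q'$ is centered, (8) with $\ell=1$ and Lemma C.1(iii) give
$$\mathbb E\|\Gamma\|_F^2=\mathbb E\Big[\langle u,\tilde u\rangle^2\big(\mathbb E_\theta\,q'(\langle\theta,u\rangle)\,q'(\langle\theta,\tilde u\rangle)\big)^2\Big]\le C\,\mathbb E\langle u,\tilde u\rangle^4\le C/N^2.$$

For any matrix $A$ with $\|A\|_F=1$,
$$\mathbb E(u^\top Au)^2=\langle A\otimes A,\mathbb Eu^{\otimes4}\rangle\le\big(\mathbb E\langle u,\tilde u\rangle^4\big)^{1/2}\le C/N .$$
By Cauchy–Schwarz and Lemma C.1(iii), it follows that
$$\big|\langle A,\Gamma(\theta_1,\theta')-\Gamma(\theta_2,\theta')\rangle\big|\le C\,\mathbb E\big[|\langle\theta_1-\theta_2,u\rangle|\,|u^\top Au|\big]\le\frac CN|\theta_1-\theta_2| .$$
The same bound holds in the second argument. Thus $N\|\Gamma\|_F$ is a $C$-Lipschitz function of $(\theta,\theta')$, and its mean is at most $C$. By Gaussian concentration, the right side of (10) is at most $C$ when $c_1$ is small. ∎

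**Proof of Theorem 2.** Put
$$p=\eta/4,\qquad\tau=p/\|q\|_\infty,\qquad\rho=(2/\tau)^2 .$$
Since $q$ tends to $-1$ at infinity, $\tau\le1$. Suppose that a secure mitigator, global or local, uses
$$1\le m\le\frac{c_1p}{4\rho^2}\,N\tag{11}$$
samples. Take $\psi$ and $B\le CR\sqrt N$ from Lemma B.1.

*Step 1: the slope is close to one for small real $t$.* For $\theta\in\mathbb R^N$ and $t\in[-\tau,\tau]$, let
$$\nu_{\theta,t}(x)=p-(1-p)\,t\,q(\langle\theta,u(x)\rangle)\ \in[0,\eta/2].$$
Let $\mathbb E_0$ denote expectation when $w\sim\mathcal N(0,\delta^{-1}I)$ and the erasure probability is the constant $p$. Put $b_i=(o_i-1+p)/p$. Under $\mathbb E_0$, the variable $b_i$ is independent of $(x_i,\xi_i)$, has mean zero, and has variance $(1-p)/p$. It equals $1$ when $o_i=1$.

The likelihood ratio of $(x_i,o_i,\xi_i)_{i\le m}$ under $\nu_{\theta,t}$, relative to the constant $p$, is
$$\Lambda_t(\theta)=\prod_{i\le m}\big(1+t\,b_i\,q(\langle\theta,u(x_i)\rangle)\big).$$
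For complex $t$, define
$$U_t=\mathbb E_{\theta\sim\gamma}\big[\theta\,Y_\theta\,\Lambda_t(\theta)\big],\qquad F(t)=\frac1N\,\mathbb E_0\big[\psi(w,S)^\top U_t\big].$$
Then $F$ is a polynomial with real coefficients.

For $t\in[-\tau,\tau]$, apply Lemma B.2 with $\nu=\nu_{\theta,t}$. Take the inner product with $\theta$ and average over $\theta$. Since $\mathbb E|\theta|^2=N$,
$$|F(t)-1|\le CB\sqrt{m\delta}\qquad(-\tau\le t\le\tau).\tag{12}$$

*Step 2: the slope is bounded on a disc.* By Cauchy–Schwarz,
$$|F(t)|\le\frac BN\big(\mathbb E_0|U_t|^2\big)^{1/2}.\tag{13}$$
Expand $|U_t|^2$ using independent $\theta,\theta'\sim\gamma$. In the product $Y_\theta Y_{\theta'}$, the terms with distinct indices contribute zero, because the $\xi_i$ are independent and centered. Writing $s=\langle\theta,u(x)\rangle$ and $s'=\langle\theta',u(x)\rangle$, we obtain
$$\mathbb E_0|U_t|^2=\frac{m(1-p)}{\sigma^2}\,\mathbb E_{\theta,\theta'}\Big[\langle\theta,\theta'\rangle\,J_t\,\Big(1+|t|^2\,\frac{1-p}p\,Q\Big)^{m-1}\Big],$$
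where
$$J_t=\mathbb E_x\big[h_\theta(x)\,h_{\theta'}(x)\,(1+tq(s))\,(1+\bar tq(s'))\big].$$
For $|t|\le\rho$, condition (11) gives
$$\mathbb E_0|U_t|^2\le Cm\,\mathbb E\big[|\theta|\,|\theta'|\,|J_t|\,e^{c_1N|Q|/4}\big].$$
Apply Hölder's inequality with exponents $4,2,4$, together with Lemma B.3:
$$\mathbb E_0|U_t|^2\le CmN\big(\mathbb E|J_t|^2\big)^{1/2}.\tag{14}$$
On the disc, $|J_t|\le C|\theta||\theta'|$, so $\mathbb E|J_t|^2\le CN^2$. By (13) and (14),
$$|F(t)-1|\le CB\sqrt m\qquad(|t|\le\rho).$$
Combining this with (12) through Lemma C.3, we find
$$|F(1)-1|\le CB\sqrt m\,\delta^{1/4}\le C\,RN\,(RN)^{-5/4}\le CN^{-1/4}.\tag{15}$$

*Step 3: the slope is close to zero at $t=1$.* We have $h_\theta(x)=|\phi(x)|\,s$ and $1+q=\chi$. Hence
$$J_1=\mathbb E_x\big[|\phi(x)|^2j(s)j(s')\big],\qquad j(s)=s\chi(s).$$
By (7), $j$ is orthogonal to all polynomials of degree less than $k$. Let $\tilde x$ be an independent copy of $x$, and let $\tilde u=u(\tilde x)$. Using (8), Cauchy–Schwarz and Lemma C.1,
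$$\begin{aligned}
\mathbb EJ_1^2&=\mathbb E\Big[|\phi(x)|^2|\phi(\tilde x)|^2\big(\mathbb E_\theta\,j(\langle\theta,u\rangle)\,j(\langle\theta,\tilde u\rangle)\big)^2\Big]\\
&\le C\,\mathbb E|\phi|^4\,\big(\mathbb E\langle u,\tilde u\rangle^{4k}\big)^{1/2}\le CN^{2-k}.
\end{aligned}$$
By (13) and (14),
$$|F(1)|\le CB\sqrt m\,N^{-k/4}\le CN^{\alpha+1-k/4}.$$
Since $k>4\alpha+4$, this contradicts (15) for large $n$. Therefore (11) fails, which proves the theorem. ∎

**Proof of Theorem 3.** All populations for which a given $f$ is valid lie in one component. If each component has a learner, the mitigator can run the learner of the component determined by $f$. Its output law then depends only on $D$.

Conversely, let $M$ be perfectly secure, and let $f$ and $f'$ be valid for the same $D\in\mathbb D(\mathcal H)$. Let $E$ be any population with input distribution $\mu$ and labels in $\mathcal Y$. Put $D_t=(1-t)D+tE$.

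Validity is a strict inequality. For all small $t\ge0$, the population $D_t$ therefore belongs to $\mathbb D(\mathcal H)$, and both $f$ and $f'$ are valid for it. For any event $\mathcal E$, the difference
$$\mathbb P_{S\sim D_t^m}\big(M(f,S)\in\mathcal E\big)-\mathbb P_{S\sim D_t^m}\big(M(f',S)\in\mathcal E\big)$$
is a polynomial in $t$ that vanishes on an interval. It thus vanishes at $t=1$. So $M(f,\cdot)$ and $M(f',\cdot)$ have the same output law under *every* population $E$.

Fix $D_0$ in a component and a predictor $f_0$ valid for it. Any other member $D_\ell$ of the component is reached by a path $D_0,\dots,D_\ell$, with some $f_i$ valid for both $D_{i-1}$ and $D_i$. The predictors $f_i$ and $f_{i+1}$ are both valid for $D_i$. Hence, under $D_\ell$, the output law of $M(f_0,\cdot)$ equals that of $M(f_\ell,\cdot)$, which is $G_{D_\ell}$. Thus $M(f_0,\cdot)$ learns the whole component. ∎

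**Proof of the lower bound in Lemma 1.** Let $m<N$. Draw $w\sim\mathcal N(0,a^2I)$ and use the noiseless labels $y=h_w(x)$. These populations belong to both families. An accurate learner, followed by Lemma C.2, would produce $\hat w$ with $|\hat w-w|\le CR$ with probability at least $1/4$.

Given the sample, choose a unit vector orthogonal to every $\phi(x_i)$. The component of $w$ along it still has law $\mathcal N(0,a^2)$ and is independent of $\hat w$. The probability that $|\hat w-w|\le CR$ therefore tends to zero as $a\to\infty$, a contradiction. ∎

## C Useful Lemmas

**Lemma C.1 (polynomial features).** *Under Assumption 1, the following hold.*

(i) *For $p\ge2$, $\|h_w\|_p\le(Cp)^d|w|$ and $\big\||\phi|\big\|_p\le(Cp)^d\sqrt N$.*

(ii) *For $w\ne0$, $\mu(|h_w|>c|w|)\ge1/2$.*

(iii) *For each integer $\ell\ge1$ and each unit vector $v$, $\mathbb E\langle v,u(x)\rangle^{2\ell}\le C_\ell N^{-\ell}$. Here $u=\phi/|\phi|$, and $C_\ell$ depends only on $\ell$ and $d$.*

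*Proof.* Carbery and Wright (2001) prove that, for a log-concave probability measure and a nonzero polynomial $h$ of degree at most $d$,
$$\|h\|_p\le(Cp)^d\|h\|_2\quad(p\ge2),\qquad\mu(|h|\le t\|h\|_2)\le Cd\,t^{1/d}\quad(t>0).$$
These give (ii) and the first part of (i). The second part of (i) follows from Minkowski's inequality applied to $\sum_i\phi_i^2$.

For (iii), note that $|\phi(x)|=\sup_{h\in V}h(x)/\|h\|_2$. Taking $h=\langle x/|x|,\cdot\rangle^d$ and using the moment bound in degree one gives $|\phi(x)|\ge c|x|^d$. Thus $|\phi(x)|^2\ge cN$ whenever $|x|\ge\sqrt n/2$.

For isotropic log-concave $\mu$, Guédon and Milman (2011) prove that $\mu(|x|<\sqrt n/2)\le Ce^{-c\sqrt n}$. Therefore
$$\mathbb E\langle v,u\rangle^{2\ell}\le(cN)^{-\ell}\|h_v\|_{2\ell}^{2\ell}+Ce^{-c\sqrt n}\le C_\ell N^{-\ell}.\qquad∎$$

**Lemma C.2 (decoding).** *Let $E$ be a population with $\mathrm{err}_E^r(h_w)\le3\eta$. Let $\hat w$ minimize the empirical cutoff loss at level $r$ on $C(N+\log(1/\delta))$ samples from $E$. Then $|\hat w-w|\le Cr$ with probability at least $1-\delta$.*

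*Proof.* Each set $\{|y-h_v(x)|>r\}$ is a union of two halfspaces in the variables $(\phi(x),y)$. These sets have VC dimension $O(N)$. With probability at least $1-\delta$, all empirical losses are therefore within $1/20$ of their expectations. On this event $\mathrm{err}_E^r(h_{\hat w})\le3\eta+1/10$, and so
$$\mu(|h_{\hat w-w}|>2r)\le6\eta+1/10<1/2 .$$
Lemma C.1(ii) now gives $c|\hat w-w|\le2r$. ∎

**Lemma C.3 (extrapolation).** *Let $0<\tau\le1$ and $0<\epsilon\le M$. Let $H$ be a real polynomial with $|H|\le\epsilon$ on $[-\tau,\tau]$ and $|H|\le M$ on the complex disc of radius $(2/\tau)^2$. Then $|H(1)|\le3\sqrt{M\epsilon}$.*

*Proof.* Put $a=2/\tau\ge2$, and let $H_j$ be the Taylor truncation of $H$ at degree $j$. Cauchy's estimates give $|H-H_j|\le2Ma^{-2j-2}$ on the unit disc. Chebyshev's extremal inequality gives $|H_j(1)|\le a^j\sup_{[-\tau,\tau]}|H_j|$. Hence
$$|H(1)|\le a^j\epsilon+4Ma^{-j-2}\le a^j\epsilon+2Ma^{-j-1}.$$
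Choose $j\ge0$ with $a^j\le\sqrt{M/\epsilon}<a^{j+1}$. ∎

**Lemma C.4 (Gaussian coupling).** *Let $d=1$ and $\zeta=\delta/(100N)$. For every sufficiently small constant $c>0$, there is a coupling of $x\sim\mu$ and $z\sim\mathcal N(0,I_n)$ such that, with $\kappa'=c/L$,*
$$\mathbb E\big|\mathbb E[x\mid z]-\kappa'z\big|\le\zeta .$$

*Proof.* We use two published results.

The first is stochastic localization (Eldan, 2013; Lee and Vempala, 2017; see Klartag and Lehec, 2024). There is a martingale $(\mu_t)$ of log-concave probability measures, driven by a Brownian motion $(B_t)$, with $\mu_0=\mu$. Its mean $a_t$ and covariance $A_t$ satisfy
$$da_t=A_t\,dB_t,\qquad dA_t=\sum_iH_{i,t}\,dB_{i,t}-A_t^2\,dt,$$
where $H_{i,t}=\int\bar x_i\,\bar x\bar x^\top d\mu_t$ and $\bar x=x-a_t$.

The second is the theorem of Klartag (2023). A log-concave measure on $\mathbb R^n$ with covariance $A$ has Poincaré constant at most $C\log(2n)\|A\|_{\rm op}$.

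*The covariance stays near the identity.* Put $T=4\kappa'^2\le1/9$. Let $t_*$ be the first time at which $\|A_t-I\|_{\rm op}=1/2$. For $t\le t_*$ and a unit vector $\theta$, let $H_\theta=\sum_i\theta_iH_{i,t}$. Cauchy–Schwarz and the Poincaré inequality give
$$\|H_\theta\|_F^2=\mathrm{Cov}_{\mu_t}\big(\langle\bar x,\theta\rangle,\ \bar x^\top H_\theta\bar x\big)\le C\sqrt{\log(2n)}\,\|H_\theta\|_F .$$
By symmetry of the third moments, $\theta^\top\big(\sum_iH_{i,t}^2\big)\theta=\|H_\theta\|_F^2$. Thus $\sum_iH_{i,t}^2\preceq sI$, with $s=C\log(2n)$.

Let $M_t=\int_0^{t\wedge t_*}\sum_iH_{i,r}\,dB_{i,r}$. The second derivative of $\mathrm{tr}\exp$ at a symmetric matrix $X$ in direction $H$ is at most $\mathrm{tr}(e^XH^2)$. By Itô's formula, $e^{-\lambda^2st/2}\,\mathrm{tr}\,e^{\lambda M_t}$ is therefore a supermartingale for every real $\lambda$.

Up to time $T\wedge t_*$, the accumulated drift of $A_t$ has norm at most $9T/4\le1/4$. The maximal inequality, with $\lambda=\pm1/(4sT)$, yields
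$$\mathbb P(t_*\le T)\le\mathbb P\Big(\sup_{t\le T}\|M_t\|_{\rm op}\ge\tfrac14\Big)\le2n\,e^{-1/(32sT)}\le\frac{\zeta^2}{9n}.$$
The last inequality holds for small $c$, because $s\le CL$ and $T=4c^2/L^2$.

Put $\tilde A_t=A_{t\wedge t_*}$ and $X=\int_0^T\tilde A_t\,dB_t$. Then $X=a_T$ on $\{t_*>T\}$. Also $\mathbb E|a_T|^2\le n$ and $\mathbb E|X|^2\le n$. By Cauchy–Schwarz,
$$\mathbb E|a_T-X|\le\zeta.\tag{16}$$

*Extracting a Gaussian vector.* Let $B'$ be an independent Brownian motion. Put $E_t=\frac12\tilde A_t^{-1}\preceq I$ and $F_t=(I-E_t^2)^{1/2}$, and define
$$dW=E\,dB+F\,dB',\qquad dW'=F\,dB-E\,dB'.$$
The coefficient matrix is symmetric and orthogonal. So $(W,W')$ is a standard Brownian motion, and $dB=E\,dW+F\,dW'$. It follows that
$$X=\tfrac12W_T+\int_0^T\tilde A_tF_t\,dW'_t .$$
Every bounded function of $W_T$ is a constant plus a stochastic integral against $W$. It is therefore orthogonal to the last integral, and $\mathbb E[X\mid W_T]=W_T/2$.

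Set $z=W_T/\sqrt T$, so that $\mathbb E[X\mid z]=\kappa'z$. Given both Brownian paths, draw $x\sim\mu_T$. Then $x\sim\mu$ and $\mathbb E[x\mid z]=\mathbb E[a_T\mid z]$. The claim follows from (16). ∎
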